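# TailPrint: Subgraph Masses and Volumes Determine Almost Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Imagine that a network is hidden from you. You learn only how many of its node subsets have each size, number of internal edges (mass) and degree sum (volume). Could you tell which network it is? These counts form the exact null distribution behind probabilistic scores for dense subgraphs. They are also equivalent to the two-spin partition function and to the generalized degree polynomial.

We prove that they determine almost every graph: all but a vanishing fraction of the simple graphs on $n$ nodes share their counts with no non-isomorphic graph. Equivalently, almost every graph is determined by its homomorphism counts into weighted graphs on two nodes. The proof reads the edges from the extreme tail of the distribution. The result is asymptotic, needs the exact counts, and gives no efficient algorithm.

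## Introduction

How much does the distribution of subgraph densities know about a graph? Is it a coarse summary, or can it identify every edge?

TellTail (Hooi et al. 2020) scores a node set $S$ against random sets of the same size. It uses the mass $e(S)$ and the adjusted mass $\tilde e(S)=e(S)-d(S)^2/(4m)$, where $d(S)$ is the degree sum and $m$ is the number of edges. We ask what the exact joint distribution of these two statistics contains, when it is known for all sizes.

This connects to an old question: does a partition function with a fixed number of variables identify almost every graph? Such a function lists anonymous subsets. In a random graph, about $\sqrt n$ nodes share each typical degree, so the contribution of one edge is mixed with many others.

Our contributions are:

- **Identification:** the joint null distributions of mass and adjusted mass determine almost every graph, among all graphs (Theorem 2).
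- **Two spins suffice:** the same holds for the two-spin partition function. One spin gives only $n$ and $m$, so two is the least possible number.
- **Method:** we probe the extreme tail from slightly more than $n$ directions. For two typical graphs, some probe isolates any discrepancy that scores lowest (Theorem 1).

## Related Work

**Subgraph mass distributions:** Hooi et al. (2020) fit the tails of these distributions by a three-parameter family. Sós asked whether the mass distributions of samples determine a graphon; see Cooley, Kang, and Pikhurko (2022). We study finite graphs and also record volume.

**Graph polynomials:** Bollobás, Pebody, and Riordan (2000) conjectured that the Tutte polynomial determines almost every graph. The independence polynomial, which counts sets of mass zero, determines almost none (Makowsky and Rakita 2019). Andrén and Markström (2009) studied the bivariate Ising polynomial, and Markström (2014) studied general $q$-spin partition functions. Our invariant is the generalized degree polynomial of Crew (2022). It does not distinguish all trees (Aliste-Prieto et al. 2024), but it separates the 853 connected graphs on seven nodes (Kirillov et al. 2026). We know of no earlier proof that it determines almost every graph.

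**Identifying random graphs:** homomorphism counts into all graphs determine every graph (Lovász 2012). Closest to our result, Xiang (2026) shows that the generalized spectrum determines almost every graph. That invariant is given by determinants, and ours has no such known form. Our use of extreme nodes as landmarks follows Babai, Erdős, and Selkow (1980). We also use the switching method (McKay 1985), and the idea that a unique minimum cannot cancel (Mulmuley, Vazirani, and Vazirani 1987).

## Background: Two-Spin Partition Functions

**Definition 1.** The **profile** of a simple graph $G=(V,E)$ is the multiset of triples $(|S|,d(S),e(S))$ over all $S\subseteq V$. Graphs with equal profiles are **mates**.

For $m>0$, the profile is equivalent to the joint laws of $(e(S),\tilde e(S))$ for a uniform $k$-set $S$, for $k=0,\dots,n$. Since $d(S)-2e(S)$ edges leave $S$, it is also equivalent to

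$$\sum_{S\subseteq V}\lambda^{|S|}\,\beta_{11}^{\,e(S)}\,\beta_{12}^{\,d(S)-2e(S)}\,\beta_{22}^{\,m-d(S)+e(S)}.$$

This polynomial counts homomorphisms into a general two-node graph with loops, node weights and edge weights. See also Kirillov et al. (2026, Proposition 6.9).

## Problem Definition

| Symbol | Interpretation |
|---|---|
| $V_d$ | Degree class $\{v:d(v)=d\}$ |
| $s_{uv}$ | $+1$ for an edge, $-1$ for a non-edge, $0$ if $u=v$ |
| $s(v,T)$ | $\sum_{u\in T}s_{uv}$ |
| $K,\ a_0$ | $n^{0.49},\ \sqrt{0.12\,n\log n}$ |
| $\gamma,\ \xi$ | $n^{0.14},\ n^{0.135}$ |
| $w,\ \Delta$ | $n^{0.0001},\ \sqrt w\log^2 n$ |

Table 1: Notation. Logarithms are natural, and we omit integer rounding.

**Problem 1 (Identification).**
**Given:** the profile of $G\sim G(n,1/2)$.
**Determine:** $G$ up to isomorphism, among all simple graphs.

"With high probability" means $1-o(1)$, and **negligible** means $n^{-\omega(1)}$. All proofs are in the supplementary material below.

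## Proposed Approach

### Introductory Example

Let $T$ contain the nodes whose degree exceeds a threshold. No other set has its size and volume, so the profile gives $e(T)$. If we could also recognize $T\cup\{u\}$, $T\cup\{v\}$ and $T\cup\{u,v\}$, their masses would reveal whether $uv$ is an edge. However, about $n$ pairs produce nearly the same triple.

We therefore vary $T$. We use about $n^{0.49}$ thresholds. At each one, we add up to $n^{0.26}$ extreme nodes from just below it and remove up to $n^{0.26}$ from just above it. This gives about $n^{1.01}$ recognizable sets. Informally, each pair is examined at the set where it is most extreme, and few pairs choose the same set.

### Probing the Tail

A **gap** is one of the $3K+1$ half-integers nearest to $n/2$. From left to right, the gaps form intervals $I_2,I_0,I_{-2}$ of length $K$, which share endpoints.

Fix a gap $g$ and let $T=\{v:d(v)>g\}$. Put $\varepsilon_v=-1$ on $T$ and $\varepsilon_v=1$ elsewhere. Define the **level** $\ell(v)=|d(v)-g|$, the **height** $h(v)=\varepsilon_v s(v,T)$, and

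$$J_{uv}=\varepsilon_u\varepsilon_vs_{uv},\qquad \mathbf p_v=\big(\ell(v)+\varepsilon_v/2,\ \ell(v)-\varepsilon_v/2\big).$$

Write $\ell(X)=\sum_{v\in X}\ell(v)$. A **price** is a pair $c=(a,b)$ with both coordinates within $25\sqrt n$ of $a_0$. Set

$$f_v(c)=h(v)+\mathbf p_v\cdot c,\qquad F_c(Q)=\sum_{v\in Q}f_v(c)+\sum_{\{u,v\}\subseteq Q}J_{uv}.$$

Thus $f_v=h(v)+a$ on $V_{g-1/2}$, and $f_v=h(v)+b$ on $V_{g+1/2}$. A node of these two classes is an **anchor** if $h(v)\le -a_0+200\sqrt n$. We place it at position $-h(v)$ on the $a$-axis or the $b$-axis, respectively.

A coordinate is **valid** if it is at distance at least $\gamma$ from every anchor on its axis. A price is valid if both coordinates are. The connected components of the valid prices form a grid of **cells**. The anchors between two adjacent cells form a **cluster**. A **run** is a sequence of consecutive cells along one axis.

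For valid $c$, let $Q_c$ be the set of anchors with $f_v(c)<0$, and define the **effective height**

$$h_c(v)=h(v)+\sum_{u\in Q_c}J_{uv}.$$

**Lemma 1 (Regularity).** *With high probability, the following hold at every gap.*

*(a) All classes have $O(\sqrt n)$ nodes, and $|V_d|=\Theta(\sqrt n)$ for $|d-n/2|\le2K$. All degrees are within $\sqrt{n\log n}$ of $n/2$, and $|T|=n/2+O(n^{0.99})$. For every $Y\subseteq V$ and all signs $x_v$, we have $|\sum_{\{u,v\}\subseteq Y}x_ux_vs_{uv}|\le|Y|^{3/2}\log n$.*

*(b) Every node has $|h(v)+\ell(v)|\le0.9\sqrt{n\log n}$. At most $o(\log n)$ nodes share both a degree and a height.*

*(c) Each axis has $n^{0.26+o(1)}$ anchors, and at most 30 in any interval of length $n^{0.2}$. Every subinterval of $[a_0-200\sqrt n,a_0+200\sqrt n]$ of length $R\ge n^{0.245}$ contains $Rn^{-0.24+o(1)}$ of them.*

*(d) Some price $c_g=(a_g,a_g)$, with $a_g=a_0+5in^{1/4}$ and $i\in\{1,\dots,10\}$, has the following property. Let $Z=\{v:|f_v(c_g)|\le2n^{1/4}\}$. The sums $\sum_{v\in X}|f_v(c_g)|$, over $X\subseteq Z$ with $0\le|X|\le2$, are pairwise at least $2\gamma$ apart. We use the least such $i$.*

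*(e) For valid prices, $|h_c(v)-h(v)|\le n^{0.13+o(1)}$. Crossing $x$ anchors along one axis changes $h_c(v)$ by at most $\sqrt x\log n$. Two nodes of one class have effective heights within 60 of each other in at most $w^{2/3}$ cells of any run of length $w$.*

In particular, clusters have at most 30 nodes. With $\eta_v=\operatorname{sgn}f_v(c)$, define the **excess** and the **type** of a set $X$:

$$E_c(X)=F_c(Q_c\triangle X)-F_c(Q_c),\qquad \tau_c(X)=\sum_{v\in X}\eta_v\mathbf p_v.$$

The type determines the parity of $|X|$. The type of a single node determines its degree and its sign $\eta_v$.

**Lemma 2 (Cancellation).** *Assume the conclusions of Lemma 1, and let $c$ be valid. Then*

$$E_c(X)=\tau_c(X)\cdot c+\sum_{v\in X}\eta_vh_c(v)+\sum_{\{u,v\}\subseteq X}\eta_u\eta_vJ_{uv},\tag{1}$$

$$E_c(X)\ge E_c(X')+\gamma/2\quad\text{if }X'\subsetneq X\text{ and }|X'|\le2.\tag{2}$$

*Two mates satisfying these conclusions have the same degree sequence and anchor positions. They also have the same multiset of pairs $(\tau_c(X),E_c(X))$, $X\subseteq V$.*

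### Proposed Score

A **scale** is a number $R=2^{-j}\sqrt n\ge n^{1/4}/100$, with $j\ge0$ an integer. On each axis, take as breakpoints the valid points nearest to $a_g+(i+\frac12)R$, for $-21\le i\le20$, breaking ties downward. Each is within $O(\gamma)$ of its target.

The breakpoints bound 41 closed **stretches**, numbered $-20,\dots,20$. The **box** is the rectangle they span on the two axes, and **box anchors** are the anchors lying in a stretch. On the respective axes, let $\phi_1,\phi_2$ be the continuous functions that vanish on stretch $0$ and have slope $i$ on stretch $i$.

If $a$ divides the anchors of its stretch into groups of sizes $N'$ and $N''$, put $\kappa_1(a)=\log n\sqrt{\min(N',N'')}$. Define $\kappa_2(b)$ likewise. Both are constant on cells.

We use two kinds of **schedule**:

- A **local schedule** uses one gap $g$ and one scale $R$, with $r(g)=\kappa(g)=0$.
- A **global schedule** uses all gaps, $R=\sqrt n$, and $r(g)=L-2\operatorname{dist}(g,I_0)$ for an integer $0\le L\le2n$. Here $\kappa(g)=\log n\sqrt{\min(N',N'')}$, where $N',N''$ count the nodes with degree between $g$ and each end of its interval $I_\chi$.

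**Definition 2 (Score).** For valid $c$ in the box, let

$$\Pi_g(c)=\phi_1(a)+\phi_2(b)-r(g)(a+b)-\kappa(g),$$

$$\Phi(X;g,c)=E_c(X)+\Pi_g(c)-\kappa_1(a)-\kappa_2(b).$$

By Lemma 1 and (1), for $|X|\le2$,

$$\Big|\Phi(X;g,c)-\sum_{v\in X}|f_v(c)|-\Pi_g(c)\Big|\le\xi.\tag{3}$$

The **home** of a type $(p,q)$ is the product of stretches $r(g)-p$ and $r(g)-q$, with both indices truncated to $[-20,20]$. The type is **in range** if no truncation is needed.

While $X$ keeps its type, the approximation in (3) rises with slope at least 1 as either coordinate moves away from its home stretch. If the type is in range, it is constant on the home.

**Definition 3 (Contenders).** Fix a schedule, one of its gaps $g$, a type $\tau$ in range, a run $W$ of $w$ cells meeting the home of $\tau$, and a number $M$. For a local schedule, require $M\le101R$. A set $X$ of one or two nodes, not all box anchors, is a **contender** if:

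1. At some price in both the home and a cell of $W$, it has type $\tau$ and score at most $M+\Delta$.
2. Its score is at least $M$ at every valid price of the box.
3. If the schedule is global, $|X|=2$, and $\delta=\min_{v\in X}\ell(v)\ge100$, then condition 2 also holds at every gap within $\delta/4$ of $g$.

**Lemma 3 (Few contenders).** *There is a constant $k_0$ such that, with high probability, no choice in Definition 3 has $k_0$ pairwise disjoint contenders.*

**Lemma 4 (Isolation).** *For fixed $k$, the following holds with high probability at every gap. Let $X\subseteq Y$, with $|X|\in\{1,2\}$ and $|Y|\le k$. Take a run of $w^{1/4}$ cells on which the signs $\eta_v$, $v\in X$, are constant. Then in some cell of the run, $|E_c(X')-E_c(X)|>k$ for every $X'\ne X$ with the same size and type as $X$ and with $|X'\setminus Y|\le1$.*

Call a graph **typical** if it satisfies the conclusions of Lemmas 1, 3 and 4, with $k=2k_0+60$.

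### Matching Two Graphs

Let $G,H$ be typical mates, and fix a schedule and one of its gaps. By Lemma 2 they share cells, boxes and homes.

A node that is not a box anchor has one type throughout the box, and its home is the home of that type. The home of a box anchor is the whole box. Nodes $v\in G$ and $v'\in H$ of equal degree are **partners** if their effective heights agree throughout the home of $v$. They are **twins** if these agree throughout the box.

Partners have heights within $\xi$ of each other, so their signs $\eta$ agree at all valid prices. They therefore have the same home. By Lemma 1(e), partnership is a one-to-one partial matching.

**Definition 4 (Defect).** A **defect**, in either graph, is a node without a partner, or a pair of partnered nodes whose adjacency differs from that of their partners.

We will establish two properties by induction, each for both graphs:

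- $\mathsf A(g,R)$: at gap $g$ and scale $R$, all box anchors have twins, and passing to twins preserves adjacency among them.
- $\mathsf B(L)$: at every gap of global schedule $L$, all nodes of level at most $r(g)$ have twins. Passing to twins preserves the adjacency of $u,v$ whenever $\ell(u)+\ell(v)\le r(g)$.

**Theorem 1 (Lowest defect).** *Let $G,H$ be typical mates, with $n$ large. Fix a schedule. Assume $\mathsf A(g,R)$ at all its gaps, and $\mathsf B(L)$ if it is global. Suppose a defect exists. Let $M$ be the least score of a defect, over both graphs, all gaps of the schedule and all valid prices in their boxes. If the schedule is local, assume $M\le101R$. Then $M$ is not attained with a type in range.*

## Theoretical Results

**Theorem 2 (Identification).** *With high probability, every simple graph with the same profile as $G\sim G(n,1/2)$ is isomorphic to $G$.*

Consequently, the graphs on $n$ nodes have $(1+o(1))2^{\binom n2}/n!$ distinct two-spin partition functions.

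## Conclusion

We asked how much of a graph survives in its subgraph null distributions. Our contributions are as follows:

- **Identification:** the exact joint distribution of size, mass and volume determines almost every graph.
- **Two spins suffice:** so do homomorphism counts into weighted two-node graphs.
- **Method:** the edges can be isolated in the extreme tail.

The proof uses volume throughout. It does not settle the question for mass alone, or for the Tutte polynomial.

## Supplementary Material

### A. Probabilistic Tools

We use the standard bound $\|s\|=O(\sqrt n)$ on the operator norm of a symmetric random sign matrix. It fails with exponentially small probability (Vershynin 2018, Section 4.4).

**Proof of Lemma 1(a).** Split $V$ into halves and expose the edges inside one half. The degrees of its nodes are then independent, with point probabilities $O(n^{-1/2})$. By the norm bound, at least half of them have point probabilities $\Omega(n^{-1/2})$ within $2K$ of $n/2$. Chernoff's bound, applied to each half, gives the class sizes.

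Chebyshev's inequality gives $|T|$. The other two statements follow from Hoeffding's inequality and union bounds. For the last, there are at most $(2n)^y$ signed sets of size $y$. ∎

From now on, we work on the event that the degree statements in (a) hold.

Let $\mathcal Q$ be the event that the norm bound holds and that $|s(v,T)|\le\sqrt n\log n$ for all nodes and gaps. Its failure is negligible. Indeed, $T$ differs in $O(\sqrt n)$ nodes from the corresponding set for $G-v$, which is independent of the edges at $v$.

By Doob's maximal inequality, the conditional probability of $\mathcal Q^c$ stays negligible along any given exposure process, except with negligible probability. We omit these exceptions below.

**Lemma 5 (Heights).** *Condition on the degrees. Fix a gap and a set $Y$ of $O(\sqrt n)$ nodes, and expose their heights in turn. For $v\in Y$, put $y=(s(v,T)-s(v,V)/2)/\sqrt n$. Given the past, each value allowed by parity with $|s(v,T)|\le\sqrt n\log n$ has probability*

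$$n^{-1/2}\exp\big(-2y^2+O(1+|y|)\big),$$

*up to a negligible additive error.*

*Proof.* The conditional law is uniform. Choose a non-neighbor $x\in T$ of $v$, a neighbor $x'\notin T$ of $v$, and a node $z$ adjacent to $x$ but not to $x'$, all outside $Y$. Toggle $vx,vx',zx,zx'$. This preserves the conditioning and raises $s(v,T)$ by 2.

Let $U,U'$ be the sets of choices for $x,x'$. On $\mathcal Q$, the norm bound shows that there are $n|U||U'|/4+O(n^{5/2})$ such switchings. Here

$$2|U|=|T|-s(v,T)+O(\sqrt n),\qquad 2|U'|=|T^c|+s(v,T^c)+O(\sqrt n).$$

For reverse switchings, the signs of both $s$-terms change. Double counting gives the ratio $\exp(-8y/\sqrt n+O(n^{-1/2}))$ between consecutive probabilities, up to negligible additive errors from $\mathcal Q^c$. Consecutive values of $y$ differ by $2/\sqrt n$. Multiply outward from the center and normalize. ∎

**Lemma 6 (Transfer).** *Condition on the degrees and on all heights at one gap. Fix at most $n^{0.995}$ pairs of nodes. Any event about their signs has probability at most twice its probability under independent fair signs, plus a negligible amount.*

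*Proof.* Expose the signs $x_1,\dots,x_N$ in turn. Stop if, for some node, the exposed signs toward $T$ or toward $T^c$ sum to more than $\sqrt n$ in absolute value.

Let $uv$ be the next pair, and suppose it is an edge. Choose an edge $zz'$, with $z$ on the side of $u$ and $z'$ on the side of $v$ in the partition $(T,T^c)$, such that $vz,uz'$ are non-edges. Use only unexposed pairs. Toggling the four pairs preserves the conditioning.

Let $N_1,N_2=\Theta(n)$ count the nodes $z,z'$ on these sides with $vz,uz'$ unexposed. On $\mathcal Q$ there are $N_1N_2/8+O(n^{3/2}\log n)$ switchings, and the same estimate holds in reverse. Hence the conditional mean of $x_i$ is $\mu_i=O(\log n/\sqrt n)$.

The total drift is $o(\sqrt n)$, so stopping is negligible by Azuma's inequality. The probability of an outcome is

$$2^{-N}\prod_i(1+\mu_ix_i)\le2^{-N}\exp\Big(\sum_i\mu_ix_i\Big).$$

Since $\sum\mu_i^2=O(n^{-0.005}\log^2n)$, Azuma's inequality also shows that $\sum\mu_ix_i>\log2$ is negligible. ∎

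**Lemma 7 (Walk minimum).** *Let $S$ be a walk on $\{0,\dots,N\}$ whose steps are independent copies of one fair sign, or of a sum of two fair signs. Put $P(x)=S(x)-\log n\sqrt{\min(x,N-x)}$. For fixed $x$ and $D,\rho\ge1$, the probability that*

$$P(x')\ge P(x)-D\quad\text{for all }x'\in[0,N]\text{ with }|x'-x|\le\rho$$

*is at most $n^{o(1)}D^2/\min(\rho,N)$, plus a negligible amount.*

*Proof.* Put $\rho'=\min(\rho,N)/2$. We may assume $\rho'\ge D^2\log^4n$.

If $x$ is within $\rho'/10$ of an endpoint, moving inward by $\rho'/2$ lowers the deterministic term by $\Omega(\sqrt{\rho'}\log n)$. The event is then negligible by Hoeffding's inequality.

Otherwise let $j=\rho'/\log^2n$. Within $j$ steps of $x$, the deterministic term has slope at most $\mu=C/\sqrt j$ in absolute value, for a constant $C$. So on each side, a walk $Y$ started at $D$ with drift $\mu$ must stay nonnegative for $j$ steps.

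Let $\theta$ be its exit time from $[0,\sqrt j/(4C)]$. Optional stopping gives $\mathbb EY_\theta=D+\mu\mathbb E\theta$ and

$$\mathbb E\theta\le\mathbb EY_\theta^2\le\big(\sqrt j/(4C)+3\big)(\mathbb EY_\theta+2)+4.$$

Thus $\mathbb E\theta=O(D\sqrt j)$ and $\mathbb EY_\theta=O(D)$. By Markov's inequality, both $\theta>j$ and exit at the top have probability $O(D/\sqrt j)$. The two sides are independent. ∎

### B. Properties of Typical Graphs

**Proof of Lemma 1(b)–(e).**

(b) In the notation of Lemma 5, $|h(v)+\ell(v)|=|y|\sqrt n+O(K)$. The bound therefore fails with probability $n^{-1.62+o(1)}$ for each of $O(n^{1.49})$ choices of node and gap.

A class has $O(\sqrt n)$ nodes, with conditional point probabilities $O(n^{-1/2})$. So $k$ of them take a given height with probability at most $O(1)^k/k!$. This gives the bound $O(\log n/\log\log n)$.

(c) We have $2a_0^2/n=0.24\log n$. By Lemma 5, a node of level $1/2$ takes each allowed position within $200\sqrt n$ of $a_0$ with conditional probability $n^{-0.74+o(1)}$. This is also an upper bound for larger positions, and the node is an anchor with probability $n^{-0.24+o(1)}$. Chernoff bounds give the counts.

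An interval of length $n^{0.2}$ contains 31 anchors with probability at most $n^{-1.24+o(1)}$. There are $n^{0.99+o(1)}$ choices of gap and interval.

(d) Failure for one $i$ requires a relation $|\sum\pm f_v|<2\gamma$ among one to four distinct nodes of $Z$. Summing products of point probabilities over such tuples gives at most

$$(n^{0.01})^3\,\gamma\,n^{-0.24+o(1)}=n^{-0.07+o(1)}.$$

Different values of $i$ involve disjoint nodes, so these bounds multiply. All ten fail with probability at most $n^{-0.7+o(1)}$, which suffices for all gaps.

(e) Apply Lemma 6 to the pairs joining one or two fixed nodes to the anchors. The first two statements follow from Hoeffding's inequality. For the third, the difference of effective heights is a lazy symmetric walk of $O(w)$ steps, up to $O(1)$. It visits a given bounded interval $w^{2/3}$ times with negligible probability. ∎

**Proof of Lemma 2.** By (b), nodes of level at least $3/2$ have $f_v\ge0.09\,\ell(v)\sqrt{n\log n}$. Non-anchors of level $1/2$ have $f_v\ge175\sqrt n$. So all $|f_v|\ge\gamma$, and $f_v<0$ exactly on $Q_c$. Expanding $F_c$ gives (1).

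By (a) and (e),

$$\Big|E_c(X)-\sum_{v\in X}|f_v|\Big|\le|X|\xi+|X|^{3/2}\log n.$$

We claim that the right side is $o(\sum_X|f_v|)$. There are three ranges:

- If $|X|\le n^{0.27}$, use $|f_v|\ge\gamma$.
- If $n^{0.27}<|X|\le n^{0.6}$, at least half the nodes have $|f_v|\ge\sqrt n$.
- If $|X|>n^{0.6}$, at least half have level $\Omega(n^{0.1})$, and hence $|f_v|=\Omega(n^{0.6})$.

Thus $E_c(X)\ge\frac34\sum_X|f_v|$, and $Q_c$ is the unique minimizer of $F_c$. Inequality (2) follows from

$$E_c(X)\ge E_c(X')+E_c(X\setminus X')-2|X\setminus X'|.$$

For the last statement, the profile gives the degree sequence. It also gives the triple of $T$, which uniquely maximizes $d(S)-g|S|$. Put $\sigma(S)=2e(S)-\binom{|S|}2$. For $S=T\triangle Q$,

$$\sum_Q\varepsilon_v=|S|-|T|,\qquad \ell(Q)=d(T)-d(S)+g(|S|-|T|),$$

$$\sum_Qh(v)+\sum_{\{u,v\}\subseteq Q}J_{uv}=\sigma(S)-\sigma(T).$$

Hence the profile determines the multiset of pairs $(\sum_Q\mathbf p_v,F_c(Q))$. First entries $(1,0)$ and $(0,1)$ arise only from single nodes, and they give the anchor positions. Subtracting the pair of the unique minimizer gives the multiset of types and excesses. ∎

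**Proof of Lemma 3.** After rounding $M$, Definition 3 has polynomially many relevant choices. Condition on the degrees and the heights at $g$, and fix one choice. Put $t=Rn^{-0.24}=\Omega(n^{0.01})$. We derive necessary conditions for contenders on the event of Lemma 1.

Fix $k_0$ disjoint candidate sets. Apply Lemma 6 to the $O(n^{0.99})$ pairs joining their nodes to nodes with degree within $2K$ of $n/2$. Replace shared and diagonal entries by fresh signs, so that the rows are independent. This changes every sum by $O(1)$.

The conditions below are then independent for disjoint candidates. It suffices to show that their probabilities, summed over all candidates $X$, total at most $n^{-0.009}$. A large $k_0$ then beats the union bound.

Fix the cell of $W$ used in condition 1. On the home, while $X$ has type $\tau$, its score equals

$$\sum_{v\in X}\eta_vh_c(v)-\kappa_1(a)-\kappa_2(b)+O(1)$$

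plus a constant independent of $X$. Conditions 1 and 2 therefore imply:

**(i)** In the fixed cell, $\sum_X\eta_vh_c(v)$ lies in a prescribed interval of length $O(\Delta)$.

**(ii)** On each axis, the walk over the anchors of the home stretch satisfies the event of Lemma 7. Here $D=O(\Delta)$ and $N=tn^{o(1)}$, and $\rho$ counts the anchors passed before a node of $X$ changes sign. We use that cells are at most 30 steps apart.

Condition 3, when it applies, gives a third walk. Let $\chi=\sum_X\varepsilon_v$. Within $\delta/4$ of $g$, the quantity $\ell(X)-r(g)$ is constant on $I_\chi$ and drops by at least 2 at each step toward $I_\chi$. One step changes heights by $O(\sqrt n)=o(a_0)$, and $\kappa(g)=o(a_0)$. So $g\in I_\chi$, since otherwise one step would lower the score by at least $(4-o(1))a_0$.

On $I_\chi$, the indices of the home stay fixed. The score on the home is then a constant plus $\sum_Xh(v)-\kappa(g)+O(n^{1/4})$. Moving the gap across a class adds its signs to $\sum_Xh(v)$. Partial sums within a class are $O(n^{1/4}\log n)$, except with negligible probability. Hence:

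**(iii)** The walk over the nodes with degree in $I_\chi$, in order of degree, satisfies the event of Lemma 7. Here $D=n^{1/4}\log^2n$, $N=\Theta(K\sqrt n)$ and $\rho=\Theta(\delta\sqrt n)$.

The tolerance $D$ allows us to use fresh signs in (iii) for the two classes next to $g$. The three walks are then independent, and (iii) has probability at most $n^{o(1)}/\min(\delta,K)$.

Write a pair as $\{u,v\}$, where $u$ is its box anchor if it has one, and otherwise $\ell(u)\le\ell(v)$. Given $u$, the type fixes the class and sign of $v$. The joint law of the walks and of $\sum_X\eta(h_c-h)$ does not depend on $v$. For each outcome, (i) holds for $O(\Delta\log n)$ choices of $v$, by Lemma 1(b). The same count applies to single nodes.

Summing also over $u$ and the cells of $W$, the total is at most $w\Delta^5n^{o(1)}$ times the following factors:

| Candidates | Factor |
|---|---|
| Single nodes | $t^{-2}$ |
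| $u$ a box anchor | $t^{-1}\sum_{\rho\le n}\rho^{-1}$ |
| Other pairs, local schedule | $t\cdot t^{-2}$ |
| Other pairs, global schedule | $t^{-2}\sum_u1/\min(\ell(u),K)$ |

In the third row, $M\le101R$ forces $|f_u(c)|\le102R$, which leaves $tn^{o(1)}$ choices for $u$. In the fourth row, $t^2=n^{0.52}$ and the sum is $O(\sqrt n\log n+n/K)=O(n^{0.51})$.

Every factor is at most $n^{-0.01+o(1)}$, while $w\Delta^5=n^{0.00035+o(1)}$. This proves the required bound. ∎

**Proof of Lemma 4.** Condition on the degrees and heights, and fix $X$, $Y$ and the run. There are polynomially many choices, so it suffices to show that failure is negligible on the event of Lemma 1.

Say that a set $X'$ as in the statement *interferes* in a cell if its excess is within $k$ of that of $X$. If $X'\not\subseteq Y$, it has the form $\{u\}$ or $\{y,u\}$ with $y\in Y$. The type confines $u$ to $O(1)$ classes. By (1), interference confines $h(u)$ to $O(1)$ intervals of length $O(\xi)$.

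Only $O(1)$ anchors have such heights, by Lemma 1(c). Add them to $Y$ to form $Y^+$. Pass to a subrun of length $\Omega(w^{1/4})$ on which no node of $Y^+$ changes sign.

Apply Lemma 6 to the $n^{0.76+o(1)}$ pairs joining the anchors to $Y^+$ and to these classes. Under fair signs, two facts hold except with negligible probability.

- In each cell, only $o(\log n)$ non-anchors outside $Y^+$ in these classes have any given effective height. This count is a sum of independent indicators. Its mean is $o(\log n)$ by Lemma 1(b), so Chernoff's bound applies.
- Fix a large constant $C=C(k)$. In all but $O(w^{1/6})$ cells, distinct subsets of $Y^+$ with size at most two and equal type have excesses more than $C$ apart. Indeed, each difference is a nontrivial symmetric walk. Call these cells *clear*.

Expose the signs at $Y^+$. Choose $\Omega(w^{1/4})$ disjoint blocks of $k+3$ cell-to-cell steps, each starting at a clear cell, and expose them in order.

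At the end of a block, no subset of $Y^+$ interferes. Given the past, only $o(\log n)$ other nodes $u$ are close enough to interfere. Each can do so through at most one $y$, because the starting cell is clear.

At least one of the two constant sign sequences for $u$ avoids interference. So the block ends without interference with conditional probability at least $2^{-o(\log n)}=n^{-o(1)}$. The probability that all blocks fail is negligible. ∎

### C. Proof of Theorem 1

**Step 1: Defects cancel only against defects.** Fix a gap and a valid price $c$ in its box. A node is *displaced* if it has a partner whose effective height at $c$ is different. We claim that a displaced node $v$ has score at least $M+\gamma-2\xi$.

By $\mathsf A$, the node $v$ is not a box anchor, and partnership matches corresponding clusters. Let $c'=(a',b')$ be the projection of $c=(a,b)$ onto the home of $v$. The effective heights of $v$ and its partner agree at $c'$. So $\{v,u\}$ is a defect for some anchor $u$ crossed between $c'$ and $c$.

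Suppose that $u$ has position $z$ between $a'$ and $a$; the other axis is symmetric. In the approximation (3), moving from $(a,b)$ to $(a',b)$ lowers the score of $v$ by at least $|a-a'|$. Adding $u$ raises it by $|z-a'|\le|a-a'|-\gamma$. The defect has score at least $M$, which proves the claim.

Call a set *irregular* at $c$ if it contains a defect or a displaced node. By (1), partnership is a bijection between the remaining sets of $G$ and $H$, preserving type and excess. By Lemma 2, the irregular sets of the two graphs therefore also have the same multiset of types and excesses.

By (2) and the claim, an irregular set of score at most $M+\gamma/4$ is itself a defect and has no displaced node. We conclude:

> **(C)** For every defect of score at most $M+\gamma/4$, the other graph has a defect of the same size, type and excess at that price. Neither contains a displaced node.

**Step 2: Pair defects persist across gaps.** Suppose the schedule is global. Let $\{u,v\}$ be a defect at $g$ with type in range and $\delta=\min(\ell(u),\ell(v))\ge100$.

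Then $\ell(u)+\ell(v)\le r(g)+20$. At any gap $g'$ within $\delta/4$ of $g$, both levels are at most

$$r(g')+20-\delta/4\le r(g')-5.$$

Let $U$ consist of $u$ and all nodes of level at most $3/2$ at $g'$. By $\mathsf B(L)$, these nodes have twins, and adjacency within $U$ is preserved.

Since $U$ contains $Q_c$, their heights at $g'$ are preserved. Since $U$ contains the classes next to $g'$, their heights at $g'\pm1$ are preserved too. Finally, $U$ contains all anchors at $g'\pm1$. So the twin of $u$ at $g'$ is also its twin at the neighboring gaps.

The same holds for $v$. Hence $\{u,v\}$ is a defect at all gaps within $\delta/4$ of $g$.

In either kind of schedule, every defect with type in range thus satisfies conditions 2 and 3 of Definition 3. By $\mathsf A$, no defect consists only of box anchors.

Now suppose, for a contradiction, that a defect $X$ of $G$ attains $M$ at gap $g$ and price $(a,b)$, with type $\tau$ in range.

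On an axis where $X$ has no box anchor, the price lies in the home stretch. Otherwise, move it to the nearest endpoint of that stretch. Within a cell this strictly lowers the score. Across cells it lowers the score by at least $2\gamma-2\xi$.

There is at least one such axis, and we may take it to be the $b$-axis. Keeping $a$ fixed, choose a run $W$ of $w$ cells along its home stretch that includes the minimizing cell. By Lemma 1(e), $X$ has score at most $M+\Delta/2$ along $W$.

**Step 3: $X$ is not a pair.** In each cell of $W$, (C) supplies a pair defect of $H$. Its partners form a defect $X'$ of $G$ with type $\tau$. No node is displaced and the adjacency differs, so

$$|E_c(X')-E_c(X)|=2.\tag{4}$$

We claim that one set of at most $2k_0+30$ nodes meets all these pairs $X'$.

If $a$ lies in the home stretch, they are all contenders. Take the nodes of a maximal disjoint family and apply Lemma 3.

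Otherwise the cell of $a$ does not meet the home stretch, by minimality. Take the next cluster in the direction of that stretch. If $X'$ avoided this cluster, crossing it would lower the score of $X'$ by at least $2\gamma-2\xi>\Delta$, which is impossible. This proves the claim.

Let $Y$ be this set together with $X$. Then (4), which holds in every cell of $W$, contradicts Lemma 4.

**Step 4: $X$ is not a single node.** Let $X=\{v\}$. Both coordinates now lie in the home. By (C), in each cell of $W$ some unpartnered node of $H$ has the type and effective height of $v$. These nodes are contenders, so there are fewer than $k_0$ of them.

By Lemma 1(e), there is a subrun $W'$ of length $w^{1/4}$ on which their effective heights stay more than 60 apart. One step changes an effective height by at most 30. Thus a single node $v'$ agrees with $v$ throughout $W'$. By (3), its score is at most $M+\Delta+2\xi<M+\gamma/4$ on the entire home.

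Shift $W'$ by one cell along the $a$-axis, within the home. An effective height is a function of $a$ plus a function of $b$. So on the shifted run, $h_c(v')-h_c(v)$ is a constant of absolute value at most 60.

Suppose that this constant is nonzero. In every cell of the shifted run, (C) applied to $v'$ gives a node $u\ne v$ of $G$ with the type of $v$ and with excess within 60 of that of $v$. This contradicts Lemma 4.

Agreement therefore extends, one cell at a time, across the home stretch of the $a$-axis. Repeating the argument with the axes exchanged extends it to the whole home. So $v$ and $v'$ are partners, a contradiction. ∎

### D. Proof of Theorem 2

We first show that typical mates $G,H$ are isomorphic.

**Step 1: The smallest scale.** Fix $g$ and use the price $c_g$. By Lemma 1(d) and Lemma 2, degree and height identify the sets $Z$ of the two graphs. Call $X\subseteq Z$, with $|X|\le2$, *wrong* if its excesses in $G$ and $H$ differ.

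Suppose that some wrong set has $\sum_X|f_v|\le n^{1/4}$, and choose $X$ to minimize this sum. Subsets of $Z$ containing no wrong set have equal excesses in both graphs. Cancel them from the multisets of Lemma 2. Some remaining set $X'$ of $H$ then has the excess that $X$ has in $G$.

By (2), $X'$ has no node outside $Z$, so it contains a wrong set. By minimality and the separation in Lemma 1(d), that set is $X$. By (2) again, $X'=X$. This contradicts the choice of $X$ as wrong.

Consequently, nodes with $|f_v(c_g)|\le n^{1/4}/2$ have the same effective heights at $c_g$, and the same mutual adjacencies, in both graphs. They include all box anchors at the smallest scale $R<n^{1/4}/50$. Changes of effective height within a box are sums over box anchors. So $\mathsf A(g,R)$ holds.

**Step 2: Doubling the scale.** Assume $\mathsf A(g,R)$ with $R<\sqrt n$, and use the local schedule.

Suppose some defect has $|f_v(c_g)|\le50R$ for all its nodes. Then $M\le101R$. A minimizing defect has $|f_v(c)|\le102R$ for its nodes, so they have level $1/2$ and its type is in range. This contradicts Theorem 1.

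All box anchors at scale $2R$ therefore have partners, with their mutual adjacencies preserved. As in Step 1, these partners are twins on the larger box. This gives $\mathsf A(g,2R)$. By induction, $\mathsf A(g,\sqrt n)$ holds at every gap.

**Step 3: Increasing the level.** The statement $\mathsf B(0)$ is vacuous. Assume $\mathsf B(L)$ and use global schedule $L$.

Lemma 1 gives $|h(v)|\le5.5a_0$. The terms $\phi_1,\phi_2,\kappa,\kappa_1,\kappa_2$ and $a-b$ are all $o(a_0)$. So for $|X|\le2$,

$$\big|\Phi(X;g,c)-(\ell(X)-r(g))(a+b)\big|\le12a_0.$$

Suppose some defect has $\ell(X)\le r(g)+2$. A minimizing defect, at its own gap $g'$, then has level at most $r(g')+14$. Its level exceeds $r(g')$ by $\mathsf B(L)$. Each coordinate of its type is within 3 of its level, so the type is in range. This contradicts Theorem 1.

Hence there is no such defect. Every node of level at most $r(g)+1$ has a partner, and its adjacencies to all box anchors are preserved. That partner is a twin, and $\mathsf B(L+1)$ follows.

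Finally, $\mathsf B(2n)$ at a gap in $I_0$ gives an isomorphism from $G$ to $H$.

**Step 4: Excluding atypical mates.** Typicality is invariant under isomorphism. Put $N=2^{\binom n2}/n!$. By Pólya's estimate, there are $(1+o(1))N$ isomorphism classes of graphs on $n$ nodes (Harary and Palmer 1973, Chapter 9).

By Lemmas 1, 3 and 4, at least $(1-o(1))N$ classes are typical. So only $o(N)$ classes are atypical.

Distinct typical classes have distinct profiles. Each atypical class is therefore a mate of at most one typical class. Thus only $o(N)$ classes have a non-isomorphic mate. Each contains at most $n!$ labeled graphs, so together they have probability $o(1)$. ∎
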